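\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newcommand*{\qed}{\hfill\ensuremath{\square}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\allowdisplaybreaks

\begin{document}

\title{Boundary input-to-state stabilization of a damped Euler-Bernoulli beam under arbitrarily long state-delays of small variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the stabilization by boundary torques of a structurally damped Euler-Bernoulli beam with an unknown time-varying state-delay. Lhachemi and Shorten solved this problem for an overdamped beam and a sufficiently short delay. First, for any positive damping, we construct a finite-dimensional delay-free controller that measures finitely many modes and drives one torque. It achieves exponential input-to-state stability for bounded delays of any length, provided their drift and jitter are at most $\varepsilon=\exp(-C(1+\beta)^{1/4})$. Here $\beta$ is the sum of the two reaction coefficients and $C$ depends only on the damping. Second, we prove that this tolerance is optimal up to the constant in the exponent. If $\beta$ is large and the delayed coefficient is at least one, no causal controller guarantees uniform stability against variations of size $\exp(-c\beta^{1/4})$, even if it is nonlinear, uses both torques, and measures the delay. Finally, for at least critical damping, we remove every restriction on the variation of the bounded delay when $\beta<81\pi^4$ (one torque) or $\beta<625\pi^4$ (two torques).
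\end{abstract}

\section{Introduction}

Boundary stabilization in the presence of a state-delay is best understood for reaction-diffusion equations. Backstepping designs were given in~\cite{HK,KF}, and a spectral design valid for any given constant delay in~\cite{LS21}. For a class of abstract systems with a constant delay, rapid stabilizability was recently shown not to depend on the length of the delay~\cite{MWY}. In a reaction-diffusion equation with a constant delayed coefficient, the delayed term is a multiple of the identity. It is therefore unaffected by changes of coordinates and can be dominated by pole placement. This argument fails for a beam, where the delayed displacement drives the velocity.

The closest work is that of Lhachemi and Shorten~\cite{LS}, who introduced the model studied here. For an overdamped beam, their main theorem~\cite[Thm.~3.4]{LS} provides a modal state feedback and an estimate of input-to-state stability (ISS) type~\cite{Sontag,KK}. The delay must be continuous, with $0<h_m\le h\le h_M$, and $h_M$ must satisfy a linear matrix inequality (LMI) whose feasibility is guaranteed only for small $h_M$. The history is measured in a norm involving its time derivative; a strict ISS estimate is obtained under another smallness condition on $h_M$. More recent work such as~\cite{SC} gives sufficient stability conditions for a different beam with a constant delay. We know of no result for the model of~\cite{LS} that covers long unknown delays for arbitrary coefficients, or that shows which restrictions on the delay are necessary.

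We show that the length of the delay is no obstacle, whereas its variation is. Let $\beta$ be the sum of the instantaneous and delayed reaction coefficients.
\begin{enumerate}
\item For any positive damping, one explicit finite-dimensional controller achieves strict exponential ISS for all bounded measurable delays with $|h(t)-h(\tau)|\le\varepsilon(1+|t-\tau|)$, where $\varepsilon=\exp(-C(1+\beta)^{1/4})$. The controller, the tolerance $\varepsilon$, and the ISS gains do not depend on $h_M$ (Theorem~\ref{thm:main}).
\item If $\beta$ is large and the delayed coefficient is at least one, no causal controller tolerates $\varepsilon=\exp(-c\beta^{1/4})$ (Theorem~\ref{thm:neg} and Corollary~\ref{cor}). The best tolerance is thus exponentially small in the number of unstable modes.
\item For at least critical damping and $\beta<81\pi^4$, or $\beta<625\pi^4$ with two torques, a static feedback handles all bounded measurable delays (Theorem~\ref{thm:two}). This covers the numerical example of~\cite{LS}.
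\end{enumerate}

Several ingredients come from earlier work. The splitting into a truncated model and a residual part follows~\cite{LS}. Our gains use the classical product formula that shifts all eigenvalues of a diagonal system by the same amount, which also underlies Fredholm backstepping~\cite{CL,GHMXZ}. We apply it with the Laplace variable frozen, so that the spectral parameter stands for the delayed term. This exchanges the roles that the two variables have in pole placement over rings~\cite{Morse}. Finite-dimensional and delay-independent compensation of delay systems goes back to~\cite{KKT,GL}. Estimating a delay variation through the derivative of the state, and commuting a delay with a filter, are known techniques~\cite{BP,KR}. Interpolation at unstable poles has been used to bound input-delay margins for linear time-invariant controllers~\cite{MM,RKL}. To reach all causal controllers, we apply it to iterated differences of trajectories with respect to the delay.

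Section~\ref{sec:setting} describes the model, and Section~\ref{sec:main} states the control law and the results. Sections~\ref{sec:finite} and~\ref{sec:infinite} analyze the truncated model and the full system. Section~\ref{sec:neg} proves the impossibility result. Section~\ref{sec:ex} revisits the example of~\cite{LS}, and Section~\ref{sec:conc} concludes.

\section{Problem setting and modal form}\label{sec:setting}

\subsection{Notations and definitions}

Vectors carry the Euclidean norm and matrices the induced norm. We write $\mathbf 1=(1,\ldots,1)^\top$ and $\partial=\mathrm d/\mathrm dt$. For $n\ge1$, let
\[
\mu_n=n^2\pi^2,\qquad e_n(x)=\sqrt2\sin(n\pi x),\qquad b_n=-\sqrt2\,n\pi .
\]
The state space is $\mathcal H=(H^2(0,1)\cap H_0^1(0,1))\times L^2(0,1)$, with $\|(f,g)\|^2=\|f''\|_{L^2}^2+\|g\|_{L^2}^2$.

\subsection{Problem setting and control objective}

The plant of~\cite{LS} reads, for $t>0$ and $x\in(0,1)$,
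\begin{subequations}\label{eq:beam}
\begin{align}
&y_{tt}=-y_{xxxx}+2\alpha y_{txx}+\beta_0y+\gamma y(t-h(t),x)+d_d,\\
&y(t,0)=y(t,1)=0,\\
&y_{xx}(t,0)=u_1(t)+d_{b,1}(t),\qquad y_{xx}(t,1)=u_2(t)+d_{b,2}(t).
\end{align}
\end{subequations}
We assume $\alpha>0$, $\beta_0\ge0$, $\gamma>0$, and set $\beta=\beta_0+\gamma$. The case treated in~\cite{LS} is $\alpha>1$. The delay $h:\R_+\to[0,h_M]$ is Borel measurable. The control $u=(u_1,u_2)$ and the disturbances $d_b=(d_{b,1},d_{b,2})$ and $d_d:\R_+\to L^2(0,1)$ are measurable and locally bounded.

The state $X=(y,y_t)$ is prescribed on $[-h_M,0]$ by a history $\Phi\in\mathcal C^0([-h_M,0];\mathcal H)$, whose supremum norm is denoted by $\|\Phi\|_\infty$. As in~\cite{LS}, the two components of $\Phi$ are independent data. We seek an exponential ISS estimate whose constants are uniform over a class of delays.

\subsection{Modal form}

Let $y_n(t)$ and $d_n(t)$ be the coefficients of $y(t,\cdot)$ and $d_d(t)$ in the orthonormal basis $(e_n)$. Then $\|X\|^2=\sum_n(\mu_n^2y_n^2+\dot y_n^2)$. Set
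\[
z_n=y_n/b_n,\qquad q_n(s)=s^2+2\alpha\mu_ns+\mu_n^2-\beta_0,\qquad w=u+d_b .
\]
Integration by parts in \eqref{eq:beam} gives
\begin{equation}\label{eq:modal}
q_n(\partial)z_n(t)=\gamma z_n(t-h(t))+w_1(t)-(-1)^nw_2(t)+d_n(t)/b_n .
\end{equation}
A \emph{solution} is a function $X\in\mathcal C^0([-h_M,\infty);\mathcal H)$ extending $\Phi$ whose coefficients $(y_n,\dot y_n)$ are locally absolutely continuous on $\R_+$ and satisfy \eqref{eq:modal} almost everywhere. The mild solutions of~\cite{LS} are solutions in this sense; see~\cite[Sec.~III-A]{LS}.

\begin{lemma}\label{lem:osc}
There is $c_0\in(0,1)$, depending only on $\alpha$, such that for all $\omega>0$ and $\vartheta\in[\min(\alpha,1),\alpha+1]$:
\begin{enumerate}
\item $|s^2+2\vartheta\omega s+\omega^2|\ge c_0(|s|^2+\omega^2)$ whenever $\re s\ge-c_0\omega$;
\item if $\ddot v+2\vartheta\omega\dot v+\omega^2v=F$, then $V=\omega|v|+|\dot v|$ satisfies
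\[
c_0V(t)\le e^{-c_0\omega t}V(0)+\int_0^te^{-c_0\omega(t-\tau)}|F(\tau)|\diff\tau .
\]
\end{enumerate}
\end{lemma}

\textbf{Proof.} By scaling, take $\omega=1$. The companion matrices of $s^2+2\vartheta s+1$ form a compact set of Hurwitz matrices. They are therefore uniformly exponentially stable, which gives 2). Their eigenvalues lie in $\re s\le-2c$ for some $c>0$. On $\re s\ge-c$, the ratio $|s^2+2\vartheta s+1|/(|s|^2+1)$ is continuous and positive, and tends to $1$ at infinity uniformly in $\vartheta$. This gives 1). \qed

\section{Control strategy and main results}\label{sec:main}

\subsection{Control strategy}

Fix
\begin{equation}\label{eq:par}
\kappa_0=\min(c_0,1/\alpha,\ln2),\qquad \rho=\frac{\sqrt{8(1+\beta)}}{c_0},\qquad N=\max\big(1,\lfloor\sqrt\rho/\pi\rfloor\big).
\end{equation}
Then $N\le\sqrt\rho$ and $\mu_{N+1}>\rho$. Let $\ell(s)=2\rho s+\rho^2+\beta_0$. The design rests on the identities
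\begin{align}
q_j(s)+\ell(s)&=s^2+2(\alpha\mu_j+\rho)s+\mu_j^2+\rho^2,\label{eq:shift}\\
q_j(s)-q_n(s)&=(\mu_j-\mu_n)(2\alpha s+\mu_j+\mu_n).\label{eq:diff}
\end{align}
In particular, the difference of two modal polynomials is a Hurwitz polynomial of degree one. The control law is
\begin{equation}\label{eq:ctrl}
u_1=\sum_{n=1}^Nk_n(\partial)z_n,\qquad u_2=0,\qquad
k_n(s)=-\ell(s)\prod_{\substack{1\le j\le N\\ j\ne n}}\left(1+\frac{\ell(s)}{q_j(s)-q_n(s)}\right).
\end{equation}
To implement it, the signal $-\ell(\partial)z_n$, which is a linear combination of $y_n$ and $\dot y_n$, is passed through a cascade of $N-1$ proper and stable first-order filters. We denote the controller state by $\xi\in\R^{N(N-1)}$. The controller involves neither $h$ nor $h_M$.

\subsection{Main results}

\begin{theorem}\label{thm:main}
For every $\alpha>0$ there is $C_\alpha>0$ with the following property. Let $\beta_0\ge0$, $\gamma>0$, and
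\[
\varepsilon=\exp\big(-C_\alpha(1+\beta)^{1/4}\big).
\]
There is $C>0$, depending only on $\alpha,\beta_0,\gamma$, such that for any $h_M>0$, any Borel delay $h:\R_+\to[0,h_M]$ with
\begin{equation}\label{eq:var}
|h(t)-h(\tau)|\le\varepsilon(1+|t-\tau|)\qquad\text{for all }t,\tau\ge0,
\end{equation}
and any $\Phi,\xi(0),d_d,d_b$, the closed-loop system \eqref{eq:beam}, \eqref{eq:ctrl} has a unique solution. With $\kappa=\kappa_0/(1+h_M)$, it satisfies, for all $t\ge0$,
\begin{equation}\label{eq:iss}
\begin{split}
\|X(t)\|+\|\xi(t)\|+\|u(t)\|\le{}& Ce^{-\kappa t}\big(\|\Phi\|_\infty+\|\xi(0)\|\big)\\
&+C\sup_{\tau\in[0,t]}e^{-\kappa(t-\tau)}\big(\|d_d(\tau)\|+\|d_b(\tau)\|\big).
\end{split}
\end{equation}
\end{theorem}

Condition \eqref{eq:var} holds for every constant delay. It holds for every delay with values in $[0,\varepsilon]$, which is the short-delay regime. More generally, it holds when $h$ is the sum of an $\varepsilon$-Lipschitz drift of any range and a measurable jitter bounded by $\varepsilon/2$.

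To show that such a condition is unavoidable, we use a broad notion of controller.

\begin{definition}
Fix the history and the disturbances. A \emph{causal strategy} on a set $\mathcal D$ of delays assigns to each $h\in\mathcal D$ a control $u^h:\R_+\to\R^2$, in such a way that $h=\tilde h$ on $[0,\tau]$ implies $u^h=u^{\tilde h}$ almost everywhere on $[0,\tau]$. The resulting displacement is denoted by $y^h$.
\end{definition}

Any well-posed deterministic causal controller induces such a strategy. It may be nonlinear, time-varying, or infinite-dimensional, and it may use the whole past of $X$ and $h$.

\begin{theorem}\label{thm:neg}
For every $\alpha>0$ there are $c,\beta_*>0$ with the following property. Let $\beta_0\ge0$ and $\gamma>0$ with $\beta\ge\beta_*$, and let
\begin{equation}\label{eq:neghyp}
0<\eta\le h_0\le c\beta^{-1/2},\qquad \gamma h_0\eta\ge e^{-c\beta^{1/4}} .
\end{equation}
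Let $\mathcal D$ be the set of $h\in\mathcal C^1(\R_+)$ with $h_0\le h\le h_0+\eta$ and $|\dot h|\le2\pi\eta/h_0$. Take $d_d=0$, $d_b=0$, and the constant history $\Phi=(0,e_1)$. Then every causal strategy on $\mathcal D$ satisfies
\[
\sup_{h\in\mathcal D}\ \sup_{t\ge0}\ e^{-c\sqrt\beta\,t}\|y^h(t,\cdot)\|_{L^2}=\infty .
\]
\end{theorem}

Call a set of delays \emph{tolerable} if some causal controller ensures the bound on $\|X(t)\|$ in \eqref{eq:iss}, without the term $\xi(0)$, with constants $C,\kappa>0$ uniform over the set. Let $h^\star$ be the supremum of the $h_M$ for which the set of all Borel delays with values in $[0,h_M]$ is tolerable. Let $\nu^\star$ be the supremum of the $\nu$ for which, for every $h_M$, the set of $\mathcal C^1$ delays with $0\le h\le h_M$ and $|\dot h|\le\nu$ is tolerable.

\begin{corollary}\label{cor}
For every $\alpha>0$ there are $c',C',\beta'>0$ such that, if $\gamma\ge1$ and $\beta\ge\beta'$, then, with either one or two torques,
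\[
e^{-C'\beta^{1/4}}\le h^\star\le e^{-c'\beta^{1/4}},\qquad
e^{-C'\beta^{1/4}}\le \nu^\star\le e^{-c'\beta^{1/4}} .
\]
\end{corollary}

\textbf{Proof.} The lower bounds follow from Theorem~\ref{thm:main}. For large $\beta$, the choice $h_0=\eta=e^{-c\beta^{1/4}/2}$ satisfies \eqref{eq:neghyp}, so $h^\star\le2e^{-c\beta^{1/4}/2}$. The choice $h_0=c\beta^{-1/2}$, $\eta=e^{-c\beta^{1/4}}/h_0$ satisfies it too, so $\nu^\star\le2\pi c^{-2}\beta e^{-c\beta^{1/4}}$. \qed

The obstruction disappears when the beam is at least critically damped and there are at most two unstable modes per torque.

\begin{theorem}\label{thm:two}
Let $\alpha\ge1$, $\beta_0\ge0$, and $\gamma>0$. Assume that $\beta<81\pi^4$ and $u_1$ is available, or that $\beta<625\pi^4$ and both torques are available. There are a static linear feedback of the first two (respectively four) pairs $(y_n,\dot y_n)$ and constants $C,\kappa_1>0$ such that \eqref{eq:iss} holds, without $\xi$ and with $\kappa=\kappa_1/(1+h_M)$, for every $h_M>0$ and every Borel delay $h:\R_+\to[0,h_M]$.
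\end{theorem}

\begin{remark}
The constants are not optimized. For a particular plant outside the range of Theorem~\ref{thm:two}, the LMI of~\cite{LS} may certify a value of $h_M$ larger than our $\varepsilon$. However, the delays and the history of Theorem~\ref{thm:neg} are admissible in~\cite{LS}. Under the assumptions of Corollary~\ref{cor}, any $h_M$ certified by~\cite[Thm.~3.4]{LS} is therefore at most $e^{-c'\beta^{1/4}}$, whatever the gain. Note also that Theorem~\ref{thm:neg} rules out bounds that are uniform over $\mathcal D$. It does not assert that one fixed delay defeats every controller.
\end{remark}

\subsection{Well-posedness and weighted norms}\label{sec:wp}

The controlled modes and the controller form a finite-dimensional linear delay equation. Successive approximations in its integral form give a unique global solution for any bounded Borel delay. This determines $u$, and then each remaining mode in the same way. Lemma~\ref{lem:tail} below shows that the modal series converges in $\mathcal H$, uniformly on bounded time intervals. Hence the closed-loop systems considered here have unique solutions, and so does the plant under any given control.

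In Sections~\ref{sec:finite} and~\ref{sec:infinite} we take $0<\kappa\le\kappa_0/(1+h_M)$, so that
\begin{equation}\label{eq:kappa}
\kappa\le\kappa_0<1,\qquad e^{\kappa h_M}\le2 .
\end{equation}
For $T\ge0$ we write
\[
|f|_T=\sup_{t\in[0,T]}e^{\kappa t}\|f(t)\|,\qquad
\mathsf D_T=\|\Phi\|_\infty+\|\xi(0)\|+|d_d|_T+|d_b|_T .
\]
Estimate \eqref{eq:iss} follows once $|X|_T+|\xi|_T+|u|_T\le C\mathsf D_T$ for all $T$. In these two sections, $C$ denotes constants depending only on $\alpha,\beta_0,\gamma$, and $A$ denotes constants depending only on $\alpha$. The symbol $\Gamma$ denotes constants of the form $\exp(A(1+\beta)^{1/4})$. All three may change from line to line.

\section{Stability of the closed-loop truncated model}\label{sec:finite}

\subsection{Preliminary lemmas}

Let $z=(z_1,\ldots,z_N)^\top$, $k=(k_1,\ldots,k_N)^\top$, and
\[
M(s)=\operatorname{diag}(q_1(s),\ldots,q_N(s))-\mathbf 1k(s)^\top,\qquad G(s)=M(s)^{-1}.
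\]
Regard the delayed term and the disturbances in \eqref{eq:modal} as an external forcing. Then $(z,\dot z,\xi)$ obeys a linear time-invariant system. We denote its matrix by $F_{\rm cl}$; its transfer matrix from the forcing to $z$ is $G$. Although $\gamma G$ may have a large norm, its powers decay geometrically.

\begin{lemma}\label{lem:kernel}
The eigenvalues of $F_{\rm cl}$ lie in $\re s<-2\kappa_0$. For $p\ge1$ and $t\ge0$, the impulse response $g_p$ of $G^p$ satisfies
\begin{equation}\label{eq:kernel}
\gamma^p\|g_p(t)\|\le\Gamma4^{-p}e^{-2\kappa_0t},\qquad g_1(0)=0,\qquad\|\dot g_1(t)\|\le\Gamma e^{-2\kappa_0t},
\end{equation}
with $\Gamma$ independent of $p$.
\end{lemma}

\textbf{Proof.} Throughout, $\re s\ge-2\kappa_0$ and indices run over $1,\ldots,N$. Since $\re(2\alpha s)\ge-4$, for $j\ne n$ we have
\begin{equation}\label{eq:den}
|2\alpha s+\mu_j+\mu_n|\ge\max\left(\frac{\mu_j+\mu_n}2,\frac{2\alpha|s|}3\right).
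\end{equation}
By \eqref{eq:diff}, the numbers $q_j=q_j(s)$ are distinct. We claim that, for $\nu\in\C$,
\begin{equation}\label{eq:det}
\det(M-\nu I)=\prod_j(q_j-\nu)-\sum_nk_n\prod_{j\ne n}(q_j-\nu)=\prod_j(q_j+\ell-\nu).
\end{equation}
The first equality is the determinant formula for a rank-one perturbation. The two sides of the second are polynomials of degree $N$ in $\nu$ with the same leading coefficient. By \eqref{eq:ctrl} they agree at the $N$ points $\nu=q_n$, so they are equal.

The polynomial \eqref{eq:shift} has the form of Lemma~\ref{lem:osc}, with $\omega=(\mu_j^2+\rho^2)^{1/2}$ and $\vartheta=(\alpha\mu_j+\rho)/\omega$. Since $c_0\rho>2\kappa_0$ and $c_0\rho^2\ge8\gamma$,
\begin{equation}\label{eq:low}
|q_j+\ell-\nu|\ge\frac{c_0}2(|s|^2+\rho^2)\qquad\text{for }|\nu|\le4\gamma .
\end{equation}
By a Schur complement, $\det(sI-F_{\rm cl})$ is the product of $\det M(s)$ and the characteristic polynomial of the controller. The roots of the latter are the numbers $-(\mu_j+\mu_n)/(2\alpha)$. Thus \eqref{eq:den}--\eqref{eq:low} prove the first assertion.

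We next bound the gains. With $i=|j-n|\ge1$, both $|\mu_j-\mu_n|$ and $\mu_j+\mu_n$ are at least $i^2$. Also $|\ell|\le2\rho|s|+2\rho^2$. Hence \eqref{eq:den} gives
\[
1+\left|\frac{\ell}{q_j-q_n}\right|\le\left(1+\frac{A\rho}{i^2}\right)^2 .
\]
For fixed $n$, each value of $i$ occurs at most twice. Since $\prod_{i\ge1}(1+a^2/i^2)=\sinh(\pi a)/(\pi a)\le e^{\pi a}$ for $a>0$, we obtain $|k_n|\le\Gamma|\ell|$.

Let $|\nu|\le4\gamma$ and $a_j=q_j-\nu$. The adjugate of $M-\nu I$ has the entries
\[
k_m\prod_{j\ne n,m}a_j\quad\text{at }(n,m),\ n\ne m,\qquad
\prod_{j\ne n}a_j-\sum_{m\ne n}k_m\prod_{j\ne n,m}a_j\quad\text{at }(n,n).
\]
By \eqref{eq:low}, $|\ell|+|a_j|\le A|a_j+\ell|$, and so $|k_m|\le\Gamma|a_m+\ell|$. Divide the adjugate by \eqref{eq:det} and use $N\le\sqrt\rho$. This yields
\[
\|(M(s)-\nu I)^{-1}\|\le\frac{\Gamma}{1+|s|^2}\qquad\text{for }|\nu|\le4\gamma .
\]
The Taylor coefficient of $\nu^{p-1}$ in this resolvent is $G(s)^p$. Cauchy's estimate gives
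\[
\gamma^p\|G(s)^p\|\le\frac{\Gamma4^{-p}}{1+|s|^2},
\]
where a factor $4\gamma$ has been absorbed in $\Gamma$. Laplace inversion along $\re s=-2\kappa_0$ proves the first bound in \eqref{eq:kernel}.

Since $G(s)=O(|s|^{-2})$, we have $g_1(0)=0$, and $\dot g_1$ has the transform $sG(s)$. Now
\[
sG-\frac{I}{s+3\kappa_0}=\frac{3\kappa_0sG-(M-s^2I)G}{s+3\kappa_0},
\]
and $\|M-s^2I\|\le\Gamma(1+|s|)$. The right-hand side thus has norm at most $\Gamma/(1+|s|^2)$. A second inversion gives the bound on $\dot g_1$. \qed

On functions vanishing for $t<0$, let $\mathcal G$ be convolution with $g_1$, and let $(\Delta f)(t)=f(t-h(t))$ for $t\ge0$. By \eqref{eq:kappa} and \eqref{eq:kernel},
\begin{equation}\label{eq:ops}
|\Delta f|_T\le2|f|_T,\qquad\gamma^p|\mathcal G^pf|_T\le\Gamma4^{-p}|f|_T,\qquad|\partial\mathcal Gf|_T\le\Gamma|f|_T .
\end{equation}

\begin{lemma}\label{lem:comm}
Assume \eqref{eq:var}. Let $v\in\mathcal C^1(\R_+;\R^N)$ with $v(0)=0$ be extended by zero. Then, for $p\ge1$,
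\[
\gamma^p|(\mathcal G^p\Delta-\Delta\mathcal G^p)v|_T\le\Gamma4^{-p}\varepsilon|\dot v|_T .
\]
\end{lemma}

\textbf{Proof.} For $t\in[0,T]$,
\[
(\mathcal G^p\Delta-\Delta\mathcal G^p)v(t)=\int_0^tg_p(r)\big\{v(t-r-h(t-r))-v(t-r-h(t))\big\}\diff r .
\]
The two arguments of $v$ lie in $[t-r-h_M,t-r]$ and differ by at most $\varepsilon(1+r)$. The extension of $v$ is locally Lipschitz, so the expression in braces has norm at most $2\varepsilon(1+r)e^{-\kappa(t-r)}|\dot v|_T$. The claim follows from \eqref{eq:kernel} and $\int_0^\infty(1+r)e^{-\kappa_0r}\diff r\le A$. \qed

\subsection{Application to the truncated model}

\begin{lemma}\label{lem:finite}
If $C_\alpha$ is large enough and \eqref{eq:var} holds, then $|z|_T+|\dot z|_T+|\xi|_T+|u|_T\le C\mathsf D_T$.
\end{lemma}

\textbf{Proof.} Let $v(t)=z(t)-e^{-t}z(0)$ for $t\ge0$, extended by zero. The difference $\varphi(t)=z(t-h(t))-(\Delta v)(t)$ equals $e^{-(t-h(t))}z(0)$ if $t\ge h(t)$, and is a value of the history otherwise. By \eqref{eq:kappa}, $|\varphi|_T\le C\|\Phi\|_\infty$. Variation of constants gives
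\begin{equation}\label{eq:v}
v=v^0+\gamma\mathcal G\Delta v .
\end{equation}
Here $v^0$ is the sum of the free response of $F_{\rm cl}$, the term $-e^{-t}z(0)$, and the response to $\gamma\varphi$ and the disturbances. Lemma~\ref{lem:kernel} gives $|v^0|_T+|\dot v^0|_T\le C\mathsf D_T$.

Apply $\gamma^p\Delta^p\mathcal G^p$ to \eqref{eq:v}. For $p\ge0$, this gives
\[
\gamma^p\Delta^p\mathcal G^pv-\gamma^{p+1}\Delta^{p+1}\mathcal G^{p+1}v
=\gamma^p\Delta^p\mathcal G^pv^0+\gamma^{p+1}\Delta^p(\mathcal G^{p+1}\Delta-\Delta\mathcal G^{p+1})v .
\]
Sum over $p$. The left-hand side telescopes to $v$, because $|\gamma^p\Delta^p\mathcal G^pv|_T\le\Gamma2^{-p}|v|_T$. We bound the right-hand side by \eqref{eq:ops} and Lemma~\ref{lem:comm}. We also differentiate \eqref{eq:v} and use \eqref{eq:ops}. For one fixed constant $\Gamma_1$ of type $\Gamma$, the results are
\[
|v|_T\le C\mathsf D_T+\Gamma_1\varepsilon|\dot v|_T,\qquad|\dot v|_T\le C\mathsf D_T+\Gamma_1|v|_T .
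\]
Choose $C_\alpha$ so that $\Gamma_1^2\varepsilon\le1/2$. Then $|v|_T+|\dot v|_T\le C\mathsf D_T$, and the same holds for $z$. The controller is driven by $(z,\dot z)$ and has its poles in $\re s<-2\kappa_0$, which gives the bounds on $\xi$ and $u$. \qed

\section{Exponential input-to-state stability of the infinite-dimensional system}\label{sec:infinite}

\subsection{Stability of the residual modes}

The next estimate requires no condition on the variation of $h$.

\begin{lemma}\label{lem:tail}
For $n>N$, let $E_n=\sup_{t\in[0,T]}e^{\kappa t}(\mu_n|y_n(t)|+|\dot y_n(t)|)$. For any control and any Borel delay $h:\R_+\to[0,h_M]$,
\[
\sum_{n>N}E_n^2\le C(\mathsf D_T+|u|_T)^2 .
\]
\end{lemma}

\textbf{Proof.} By \eqref{eq:modal} and \eqref{eq:kappa}, $\ddot y_n+2\alpha\mu_n\dot y_n+\mu_n^2y_n=F_n$ with
\[
|F_n|_T\le2\beta E_n/\mu_n+Cn(\mathsf D_T+|u|_T).
\]
Since $\mu_n>\rho$, we have $c_0\mu_n-\kappa\ge c_0\mu_n/2$. Lemma~\ref{lem:osc} then gives
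\[
E_n\le\frac{\mu_n|y_n(0)|+|\dot y_n(0)|}{c_0}+\frac{4\beta}{c_0^2\mu_n^2}E_n+\frac Cn(\mathsf D_T+|u|_T).
\]
By \eqref{eq:par}, the coefficient of $E_n$ on the right is at most $1/2$. Absorb this term, square, and sum over $n$. \qed

\subsection{Proofs of the stabilization results}

\textbf{Proof of Theorem~\ref{thm:main}.} Existence and uniqueness were shown in Section~\ref{sec:wp}. Lemma~\ref{lem:finite} bounds the first $N$ modes, $\xi$, and $u$ by $C\mathsf D_T$. Lemma~\ref{lem:tail} then bounds the other modes. Thus $|X|_T+|\xi|_T+|u|_T\le C\mathsf D_T$, with $C$ independent of $T$, $h$, and $h_M$. \qed

\textbf{Proof of Theorem~\ref{thm:two}.} With one torque, modes $1$ and $2$ share the input $u_1$. With two torques, modes $1$ and $3$ share $u_1+u_2$, while modes $2$ and $4$ share the independent input $u_1-u_2$. Write any of these pairs as
\[
q_i(\partial)z_i=U+f_i,\qquad q_j(\partial)z_j=U+f_j,
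\]
where $U$ is the shared input and $f_n$ contains the delayed term and the disturbances. With $v=z_i-z_j$,
\[
|f_i-f_j|_T\le2\gamma|v|_T+C\mathsf D_T,\qquad|f_j|_T\le2\gamma|z_j|_T+C\mathsf D_T .
\]
Let $r=\sqrt{16\gamma+4}$ and $\ell_1(s)=(s+r)^2-q_i(s)$, a polynomial of degree at most one. Define
\begin{equation}\label{eq:m}
m=(q_j-q_i)(\partial)z_j+\ell_1(\partial)v ,
\end{equation}
which is a linear form in $(z_i,z_j,\dot z_i,\dot z_j)$. Then $(\partial+r)^2v=f_i-f_j+m$. The weighted gain of $(\partial+r)^{-2}$ is $(r-\kappa)^{-2}\le4/r^2$, and $8\gamma/r^2\le1/2$. This bounds $v$, and then $\dot v$, in terms of $m$. By \eqref{eq:diff}, equation \eqref{eq:m} is a first-order equation for $z_j$ with its pole to the left of $-2\kappa_0$. Therefore
\[
|v|_T+|\dot v|_T+|z_j|_T+|\dot z_j|_T\le C(|m|_T+\mathsf D_T).
\]
Differentiating \eqref{eq:m} shows that $\dot m$ is the sum of $a(U+f_j)+a'(f_i-f_j)$ and a linear form in $(z_i,z_j,\dot z_i,\dot z_j)$. Here $a=2\alpha(\mu_j-\mu_i)\ne0$ and $a'=2r-2\alpha\mu_i$. For any $R\ge2$, a static feedback $U$ therefore achieves
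\[
\dot m=-Rm+af_j+a'(f_i-f_j).
\]
It follows that $|m|_T\le C\mathsf D_T+(C/R)|m|_T$, with $C$ independent of $R$. For large $R$, the pair and $U$ are bounded by $C\mathsf D_T$.

Consider now the remaining modes with $n\le N$, if any. They satisfy $\mu_n^2>\beta$, that is, $q_n(0)>\gamma$. Since $\alpha\ge1$, the roots of $q_n$ are real and negative, so $1/q_n$ has a nonnegative impulse response. Choose $\kappa_1\in(0,\kappa_0]$ such that, for these finitely many $n$, the roots lie to the left of $-2\kappa_1$ and $\gamma e^{\kappa_1}<q_n(-\kappa_1)$. For $\kappa=\kappa_1/(1+h_M)$, the weighted gain of $1/q_n$ is $1/q_n(-\kappa)\le1/q_n(-\kappa_1)$. Thus
\[
|z_n|_T\le\frac{\gamma e^{\kappa_1}}{q_n(-\kappa_1)}|z_n|_T+C\mathsf D_T .
\]
This bounds $z_n$, and then $\dot z_n$ by variation of constants. Lemma~\ref{lem:tail} handles $n>N$. \qed

\section{Limitation imposed by the variation of the delay}\label{sec:neg}

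We now prove Theorem~\ref{thm:neg}. Iterated differences of the trajectories of a successful strategy produce a sequence of holomorphic functions of moderate growth. An interpolation argument shows that no such sequence exists.

Multiply $t$, $h$, $h_0$, and $\eta$ by $\sqrt\beta$, keeping the same symbols. Set $\tilde\gamma=\gamma/\beta\in(0,1]$ and $x_n=\mu_n/\sqrt\beta$. In this section $x$ denotes a spectral variable. Let $\mathcal N$ be the set of odd $n$ with $x_n\le1/2$, and let $J$ be its cardinality. For large $\beta$, we have $J\ge\beta^{1/4}/10$. For $n\in\mathcal N$, equation \eqref{eq:modal} becomes
\begin{equation}\label{eq:scaled}
\ddot z_n+2\alpha x_n\dot z_n+(x_n^2-1+\tilde\gamma)z_n-\tilde\gamma z_n(t-h(t))=(u_1+u_2)/\beta .
\end{equation}
The right-hand side does not depend on $n$. Conditions \eqref{eq:neghyp} become
\begin{equation}\label{eq:neghyp2}
0<\eta\le h_0\le c,\qquad\tilde\gamma h_0\eta\ge e^{-c\beta^{1/4}} .
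\end{equation}
The characteristic function for the constant delay $h_0$ is $P(s,x_n)$, where
\[
P(s,x)=s^2+2\alpha xs+x^2-1+\tilde\gamma(1-e^{-sh_0}).
\]
Let $\mathbf P(s)=\operatorname{diag}(P(s,x_n))_{n\in\mathcal N}$. For $f,g\in\C^{\mathcal N}$, write $f\equiv g$ if $f-g$ is a multiple of $\mathbf 1$. In this section, $A$ again denotes constants depending only on $\alpha$.

\subsection{Preliminary lemmas}

The first lemma is proved in the Appendix.

\begin{lemma}\label{lem:geo}
There are constants $\sigma,R,a_0,a_1,\beta_1>0$ and $\theta\in(0,1)$, a bounded open rectangle $\Omega\subset\C$, and a compact set $K$ with $[0,1/2]\subset K\subset\Omega$, all depending only on $\alpha$, with the following properties. Let $D=\{s:\re s>2\sigma,\ |s|<R\}$. If $h_0\le a_0$ and $\beta\ge\beta_1$, then:
\begin{enumerate}
\item there is a holomorphic $\lambda:\Omega\to D$ with $P(\lambda(x),x)=0$;
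\item there is $j\in\mathcal N$ with $x_j-x_1\ge a_1$ and $x^*:=-2\alpha\lambda(x_j)-x_j\in K$;
\item every holomorphic $F$ on $\Omega$ that vanishes at all $x_n$, $n\in\mathcal N$, satisfies $\sup_K|F|\le\theta^J\sup_\Omega|F|$.
\end{enumerate}
\end{lemma}

Write $\lambda_n=\lambda(x_n)$. The point $x^*$ is the second root of the quadratic $P(\lambda_j,\cdot)$. This root has no counterpart for a reaction-diffusion equation, and it is the source of the obstruction.

\begin{lemma}\label{lem:tree}
In the setting of Lemma~\ref{lem:geo}, let $Z_0\in\C^{\mathcal N}$ satisfy $Z_{0,1}\ne0$ and $Z_{0,j}=0$. For $k\ge1$, let $Z_k:D^k\to\C^{\mathcal N}$ be holomorphic in its last variable. Assume that
\begin{equation}\label{eq:tree}
\mathbf P(s)Z_{k+1}(\mathbf s,s)\equiv Z_k(\mathbf s)\qquad\text{for all }k\ge0,\ \mathbf s\in D^k,\ s\in D .
\end{equation}
If $\sup_{k,\mathbf s}L^{-k}\|Z_k(\mathbf s)\|<\infty$ for some $L\ge1$, then $AL^3\theta^J\ge1$.
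\end{lemma}

\textbf{Proof.} Set
\[
a=\sup_{k\ge0,\ \mathbf s\in D^k}L^{-k}\max\big(|Z_{k,1}(\mathbf s)|,|Z_{k,j}(\mathbf s)|\big)\in(0,\infty).
\]
Fix $\mathbf s\in D^k$ and write $f=Z_k(\mathbf s)$, $Y(s)=Z_{k+1}(\mathbf s,s)$. By \eqref{eq:tree},
\begin{equation}\label{eq:U}
U_{\mathbf s}(s)=P(s,x_n)Y_n(s)-f_n
\end{equation}
does not depend on $n$. Taking $n=1$ shows that $U_{\mathbf s}$ is holomorphic and bounded by $AaL^{k+1}$. Since $U_{\mathbf s}(\lambda_n)=-f_n$, the function $\psi_{\mathbf s}=-U_{\mathbf s}\circ\lambda$ on $\Omega$ satisfies $\psi_{\mathbf s}(x_n)=f_n$ for all $n\in\mathcal N$. Likewise $\psi_{(\mathbf s,s)}(x_n)=Y_n(s)$.

For fixed $s\in D$, the function $P(s,\cdot)\psi_{(\mathbf s,s)}-\psi_{\mathbf s}-U_{\mathbf s}(s)$ therefore vanishes at every $x_n$. It is bounded on $\Omega$ by $AaL^{k+2}$. Lemma~\ref{lem:geo} gives
\begin{equation}\label{eq:small}
\big|P(s,x^*)\psi_{(\mathbf s,s)}(x^*)-\psi_{\mathbf s}(x^*)-U_{\mathbf s}(s)\big|\le AaL^{k+2}\theta^J .
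\end{equation}
Take $s=\lambda_j$. Since $P(\lambda_j,x^*)=0$,
\begin{equation}\label{eq:conj}
|\psi_{\mathbf s}(x^*)-Z_{k,j}(\mathbf s)|\le AaL^{k+2}\theta^J .
\end{equation}
Now take $s=\lambda_1$ in \eqref{eq:small}, and apply \eqref{eq:conj} both to $\mathbf s$ and to $(\mathbf s,\lambda_1)\in D^{k+1}$. We obtain
\[
|P(\lambda_1,x^*)Y_j(\lambda_1)-(f_j-f_1)|\le AaL^{k+3}\theta^J .
\]
On the other hand, \eqref{eq:U} gives the exact relation $P(\lambda_1,x_j)Y_j(\lambda_1)=f_j-f_1$. Moreover,
\[
P(\lambda_1,x^*)-P(\lambda_1,x_j)=2\alpha(x^*-x_j)(\lambda_1-\lambda_j),\qquad|x^*-x_j|=2|\alpha\lambda_j+x_j|\ge4\alpha\sigma .
\]
Hence $|\lambda_1-\lambda_j||Y_j(\lambda_1)|\le AaL^{k+3}\theta^J$. As $P(\lambda_j,x_j)=0$ and $D$ is bounded and convex, $|P(\lambda_1,x_j)|\le A|\lambda_1-\lambda_j|$. The exact relation now yields
\begin{equation}\label{eq:osc}
|Z_{k,j}(\mathbf s)-Z_{k,1}(\mathbf s)|\le AaL^{k+3}\theta^J\qquad\text{for all }k\ge0,\ \mathbf s\in D^k .
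\end{equation}

It remains to pass from differences to values. By \eqref{eq:U},
\[
(x_j-x_1)(2\alpha s+x_1+x_j)Y_1(s)=f_j-f_1-P(s,x_j)\{Y_j(s)-Y_1(s)\}.
\]
The factor multiplying $Y_1(s)$ on the left has modulus at least $4\alpha\sigma a_1$. Using \eqref{eq:osc} at levels $k$ and $k+1$, we get
\[
L^{-(k+1)}\max(|Y_1(s)|,|Y_j(s)|)\le AaL^3\theta^J .
\]
This covers every level $k+1\ge1$. At level $0$ the same bound is \eqref{eq:osc}, because $Z_{0,j}=0$. Thus $a\le AaL^3\theta^J$. \qed

\subsection{Proof of the impossibility result}

\textbf{Proof of Theorem~\ref{thm:neg}.} Let $\beta\ge\beta_1$ and $c\le\min(a_0,\sigma)$; the constant $c$ will be reduced further. Suppose that some causal strategy violates the conclusion. In the rescaled time, the vectors $z^h=(z^h_n)_{n\in\mathcal N}$ then satisfy $\|z^h(t)\|\le Be^{\sigma t}$, with $B$ independent of $h$ and $t$. We extend them by zero to $t<0$, in agreement with the history. Their common initial velocity, denoted by $Z_0$, is a nonzero multiple of the first coordinate vector.

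\emph{Step 1: iterated differences.} Let $\delta=h_0/2$. Let $\chi(r)=\sin^2(\pi r/\delta)$ on $[0,\delta]$ and $\chi=0$ elsewhere. For a finite set $S\subset\R_+$ whose points are at least $\delta$ apart, the delay
\[
h_S(t)=h_0+\eta\sum_{\tau\in S}\chi(t-\tau)
\]
belongs to $\mathcal D$. Write $z^S$ for the corresponding trajectory, and define
\[
(\mathcal B_\tau z)(t)=z(t-h_0-\eta\chi(t-\tau))-z(t-h_0).
\]
This function vanishes outside $[\tau,\tau+\delta]$ and involves only the values of $z$ on $(-\infty,\tau-\delta]$. Let $\mathcal L$ be the operator on the left of \eqref{eq:scaled} for the constant delay $h_0$. For $t>0$,
\begin{equation}\label{eq:LS}
\mathcal Lz^S\equiv\tilde\gamma\sum_{\tau\in S}\mathcal B_\tau z^S .
\end{equation}
By causality, $z^S=z^{S\cap[0,\tau)}$ on $(-\infty,\tau]$ for each $\tau\in S$.

Given $r_1,\ldots,r_k\ge0$, put $\tau_0=0$ and $\tau_i=r_1+\cdots+r_i$. If all $r_i\ge\delta$, define
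\[
\zeta_k=\sum_{S\subset\{\tau_1,\ldots,\tau_k\}}(-1)^{k-|S|}z^S .
\]
Otherwise set $\zeta_k=0$. In particular $\zeta_0=z^\emptyset$. We claim that
\begin{equation}\label{eq:zeta}
\|\zeta_k(t)\|\le2^kBe^{\sigma t},\qquad\zeta_k=0\text{ on }(-\infty,\tau_k],\qquad
\mathcal L\zeta_k\equiv\tilde\gamma\mathcal B_{\tau_k}\zeta_{k-1}\quad(k\ge1).
\end{equation}
The first property is clear. The second follows by pairing each $S$ not containing $\tau_k$ with $S\cup\{\tau_k\}$.

For the third, assume first that all $r_i\ge\delta$, and take the alternating sum of \eqref{eq:LS}. A term $\mathcal B_{\tau_i}z^S$ with $i<k$ does not depend on whether $\tau_k\in S$, so these terms cancel. The terms with $i=k$ add up to $\mathcal B_{\tau_k}\zeta_{k-1}$. If $r_i<\delta$ for some $i<k$, both sides vanish by definition. If $r_k<\delta$, then $\tau_k-\delta<\tau_{k-1}$, so $\mathcal B_{\tau_k}\zeta_{k-1}=0$ and both sides vanish again.

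\emph{Step 2: Laplace transforms.} For $s\in D$, let
\[
\hat\zeta_k(s)=\int_0^\infty e^{-sr}\zeta_k(\tau_k+r)\diff r,\qquad\text{so that}\quad\|\hat\zeta_k(s)\|\le2^kBe^{\sigma\tau_k}/\sigma .
\]
The relation $\equiv$ concerns only differences of components, in which the control does not appear. These differences can be transformed in the sense of distributions, with no growth assumption on the control or the velocity. We get $\mathbf P(s)\hat\zeta_0(s)\equiv Z_0$ and, for $k\ge1$,
\begin{equation}\label{eq:lap}
\mathbf P(s)\hat\zeta_k(s)\equiv\tilde\gamma\int_0^\delta e^{-sr}(\mathcal B_{\tau_k}\zeta_{k-1})(\tau_k+r)\diff r .
\end{equation}
The right-hand side is continuous in $r_k$. Multiply it by $e^{-s'r_k}$, with $s'\in D$, and integrate over $r_k\ge0$. Since $\zeta_{k-1}$ vanishes before $\tau_{k-1}$, Fubini's theorem shows that the result is $E(s,s')\hat\zeta_{k-1}(s')$, where
\[
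E(s,s')=\tilde\gamma\int_0^\delta e^{-sr-s'(h_0-r)}\big(e^{-s'\eta\chi(r)}-1\big)\diff r .
\]
As $\eta\le h_0\le c$, the integrand equals $-s'\eta\chi(r)(1+O(Rc))$, uniformly on $D^2$. Also $\int_0^\delta\chi=h_0/4$ and $|s'|>2\sigma$. For $c$ small enough,
\begin{equation}\label{eq:E}
|E(s,s')|\ge\sigma\tilde\gamma h_0\eta/4\qquad\text{on }D^2 .
\end{equation}

\emph{Step 3: integration over the perturbation times.} The strategy need not depend measurably on the $r_i$, so we extend the integral. Consider the space of all functions $\phi:\R_+\to\C$ with finite norm $\sup_re^{\sigma r}|\phi(r)|$. On its continuous elements, the Lebesgue integral is a linear functional of norm $1/\sigma$. By the Hahn--Banach theorem, it extends to a functional $\mathcal I$ of the same norm on the whole space. Applying $\mathcal I$ componentwise, define $W_1=\hat\zeta_0$ and
\[
W_{k+1}(s_1,\ldots,s_{k+1})=\mathcal I_{r_1}\Big[e^{-s_1r_1}\cdots\,\mathcal I_{r_k}\big[e^{-s_kr_k}\hat\zeta_k(s_{k+1})\big]\cdots\Big].
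\]
Since $\re s_i>2\sigma$, we have $\|W_{k+1}\|\le2^kB\sigma^{-k-1}$.

The map $s\mapsto(e^{-\sigma\tau_k}\hat\zeta_k(s))_{r_1,\ldots,r_k}$ into the bounded functions on $\R_+^k$ is bounded and has holomorphic coordinates. By Cauchy's estimates, it is holomorphic in norm. Hence $W_{k+1}$ is holomorphic in $s_{k+1}$.

The functional $\mathcal I$ is linear, so it preserves $\equiv$. On the right-hand side of \eqref{eq:lap}, $\mathcal I_{r_k}$ is the ordinary integral. Step~2 thus gives, for $k\ge1$,
\[
\mathbf P(s_1)W_1\equiv Z_0,\qquad\mathbf P(s_{k+1})W_{k+1}\equiv E(s_{k+1},s_k)W_k .
\]

\emph{Step 4: conclusion.} For $k\ge1$, let $Z_k=W_k/\prod_{i=2}^kE(s_i,s_{i-1})$. By \eqref{eq:E}, these functions satisfy the assumptions of Lemma~\ref{lem:tree} with
\[
L=\max\left(1,\frac8{\sigma^2\tilde\gamma h_0\eta}\right)\le Ae^{c\beta^{1/4}},
\]
where we used \eqref{eq:neghyp2}. Therefore $1\le A\,e^{3c\beta^{1/4}}\theta^{\beta^{1/4}/10}$. If $c\le\ln(1/\theta)/40$, this fails for all $\beta$ above a threshold $\beta_*$ depending only on $\alpha$. This contradiction proves the theorem. \qed

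\section{Numerical example}\label{sec:ex}

Take $\alpha=1.5$ and $\beta_0=\gamma=50$, as in~\cite[Sec.~VI]{LS}. The values certified there are $h_M=0.038$ with one torque and $h_M=0.239$ with two. Since $\beta=100<81\pi^4$, Theorem~\ref{thm:two} shows that one torque suffices for all bounded measurable delays.

In fact a single displacement measurement is enough. Set
\[
u_1(t)=10\,y_1(t)=10\sqrt2\int_0^1y(t,x)\sin(\pi x)\diff x,\qquad u_2=0 .
\]
This replaces $q_1$ by
\[
s^2+3\pi^2s+\pi^4-50+10\sqrt2\,\pi\approx s^2+29.61\,s+91.84 .
\]
This polynomial has real negative roots, and its value at $0$ exceeds $\gamma$. The same is true of $q_n$ for $n\ge2$, because $16\pi^4>\beta$. The last paragraph of the proof of Theorem~\ref{thm:two} applies, first to mode $1$ and then to the others. It yields \eqref{eq:iss} for every $h_M>0$ and every Borel delay with values in $[0,h_M]$.

\section{Conclusion}\label{sec:conc}

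One delay-free finite-dimensional controller achieves exponential ISS of the damped beam for bounded state-delays of any length, provided their drift and jitter are at most $\exp(-C_\alpha(1+\beta)^{1/4})$. For $\gamma\ge1$ and large $\beta$, no causal controller improves on this tolerance except through the constant in the exponent. For $\alpha\ge1$ and at most two unstable modes per torque, the variation can be arbitrary. We have not determined the exact constant in the exponent, or the exact parameter range in which arbitrary variation is tolerable.

\appendix[Proof of Lemma~\ref{lem:geo}]

Let $P_0(s,x)=s^2+2\alpha xs+x^2-1$ and $Q(x)=1+(\alpha^2-1)x^2$, so that $P_0=(s+\alpha x)^2-Q(x)$. On $[0,1/2]$, the root $\lambda^0(x)=-\alpha x+\sqrt{Q(x)}$ is positive. It is also decreasing, since its derivative is $-(\alpha\lambda^0+x)/(\lambda^0+\alpha x)$.

For $x\in(0,1/2)$, put $x^\dagger=-2\alpha\lambda^0(x)-x<0$. Then $P_0(\lambda^0(x),x^\dagger)=0$, and hence
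\[
Q(x^\dagger)=\big((1-2\alpha^2)\lambda^0(x)-\alpha x\big)^2 .
\]
The expression being squared is negative if $2\alpha^2\ge1$, and strictly decreasing otherwise. We can therefore fix $\bar x\in(0,1/2)$ with $Q(\bar x^\dagger)>0$.

On $\Sigma=[\bar x^\dagger,1/2]$ we have $Q>0$. Indeed, $Q\ge1$ if $\alpha\ge1$, while $Q$ is concave and positive at both ends if $\alpha<1$. It follows that $\lambda^0>0$ on $\Sigma$. Choose an open rectangle $\Omega\supset\Sigma$ so close to $\Sigma$ that, on its closure, $\re Q>0$ and $\re\lambda^0\ge3\sigma$ for some $\sigma>0$. Here the principal square root is used. Set $R=\sigma+\sup_\Omega|\lambda^0|$. Let $K$ be the union of $\Sigma$ and a closed disc in $\Omega$ with center $\bar x^\dagger$ and radius $r'>0$.

Choose $r>0$ with $r\le\sigma/2$, $r\le\inf_\Omega|\sqrt Q|$, and $4\alpha r\le r'$. For $x\in\Omega$, the disc $|s-\lambda^0(x)|\le r$ lies in $D$ and contains exactly one root of $P_0(\cdot,x)$. On its boundary, $|P_0|\ge r^2$ and $|P-P_0|\le Rh_0$. Take $a_0<r^2/R$. By Rouch\'e's theorem, $P(\cdot,x)$ has exactly one root $\lambda(x)$ in this disc, and it is simple. The implicit function theorem shows that $\lambda$ is holomorphic. This proves 1).

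Let $j\in\mathcal N$ minimize $|x_j-\bar x|$. As $\beta\to\infty$, we have $x_j\to\bar x$ and $x_1\to0$. For large $\beta$, it follows that $x_j-x_1\ge a_1:=\bar x/2$ and
\[
|x^*-\bar x^\dagger|\le2\alpha r+|x_j^\dagger-\bar x^\dagger|\le r' .
\]
This proves 2).

Finally, let $\phi$ map $\Omega$ conformally onto the unit disc, and set
\[
\theta=\max_{x,x'\in K}\left|\frac{\phi(x)-\phi(x')}{1-\overline{\phi(x')}\phi(x)}\right|\in(0,1).
\]
Dividing $F\circ\phi^{-1}$ by the Blaschke product with the $J$ zeros $\phi(x_n)$ and applying the maximum principle proves 3). \qed

\end{document}
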